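\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\CI}{\operatorname{CI}}
\newcommand{\fin}{\CI^{\mathrm{fin}}}
\newcommand{\obs}{\CI^{\mathrm{obs}}}
\newcommand{\ora}{\CI^{\mathrm{oracle}}}
\newcommand{\fam}{\CI^{\mathrm{fam}}}
\newcommand{\scan}{\CI^{\mathrm{scan}}}
\newcommand{\Wald}{\operatorname{Wald}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\Large Using One or Many Exposure Mappings under Monotone Interference: Finite-Sample Bounds and the Price of Choosing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

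\begin{abstract}
When no unit can do better than it would under full treatment, an exposure mapping can be used to bound the average full-treatment outcome even if the mapping is wrong. The existing bound of this kind is asymptotic, needs equal exposure probabilities, and applies only when the data satisfy a side condition. In the first part, we give a closed-form bound that is valid at every sample size without these restrictions. Under standard conditions and a correct mapping, it is within $O_P(1/N)$ of the normal bound that uses the true variance. In the second part, we determine the cost of considering several mappings. For a fixed family we characterize the attainable margins of error exactly, and for growing families we find the sharp worst-case constant. The full cost of simultaneous inference must be paid even when the outcomes reveal which units were exposed.
\vskip.3cm
\noindent{\bf Keywords}: causal inference, interference, exposure mapping, monotone effects, simultaneous inference, Stein's method
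\end{abstract}

\section{Introduction}

In experiments on schools, villages or social networks, the treatment of one unit can change the outcomes of others. An exposure mapping is a rule that declares a unit to be effectively treated when enough of its neighborhood is treated \citep{aronow}. Such rules are rarely exactly right, and an analyst usually has several in mind.

\citet{choi18} showed that a mapping can be useful without being believed. If full treatment minimizes every unit's outcome, then the mapping yields an upper confidence bound on the average full-treatment outcome, under otherwise arbitrary interference. His theorem is asymptotic. It requires equal exposure probabilities, bounded neighborhood overlap, bounded counterfactuals, a variance lower bound, and a side condition on the data. He left open how to handle unequal probabilities and how to scan over neighborhoods.

In this paper, we strengthen that theorem in two ways. First, we give a bound that has coverage at least $1-\alpha$ for every $N$ and needs none of those five requirements (Theorem \ref{th:main}). For a correct mapping, its margin is asymptotically that of the ideal normal bound (Theorem \ref{th:width}), whereas the earlier margin can be larger by any constant factor. Second, we extend the theorem to families of mappings, with matching lower bounds (Theorems \ref{th:fixed} and \ref{th:growing}). One might expect selection to be free when the data clearly single out one mapping. We show that under arbitrary interference it is not.

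The monotonicity assumption comes from \citet{choi17}. Later work treats other estimands under strong interference \citep{choi21}, randomization tests of bounded or monotone nulls \citep{caughey,huang}, and sensitivity models for misspecified mappings \citep{schroder}. Nonasymptotic intervals for treatment effects without interference are given by \citet{sandoval} and \citet{freidling}.

The goal of combining finite-sample coverage with normal-theory width is due to \citet{romano}. It has been reached for bounded data that are independent or share a conditional mean \citep{romano,austern,ming,martinez}. For locally dependent sums, there are exponential inequalities that do not give the normal quantile \citep{janson}. There are also rates of normal approximation, including for self-normalized sums \citep{chenshao,liu,zhang,cai,selfnorm}. To our knowledge, none of these gives a confidence bound of normal-theory width at a guaranteed level when the summands are locally dependent, have no known range, and are observed only through upper bounds. Nor do they address the cost of choosing a mapping.

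Section \ref{sec:form} sets up the problem. Section \ref{sec:method} treats one mapping, and Section \ref{sec:many} treats several. The proofs are in the appendices.

\section{Motivating Example and Problem Formulation}\label{sec:form}

\subsection{Motivating Example}

In the deworming experiment of \citet{miguel}, pupils at a treated school could be reinfected by pupils at untreated schools nearby. It is natural to call a school exposed if it and all schools within some distance are treated. Isolated schools are then more likely to be exposed than others, so equal probabilities fail. The distance must also be chosen. In his analysis of these data, \citet{choi18} used neighborhoods of equal size and compared three specifications with a Bonferroni correction. His simulations gave coverage of $97\%$ at the nominal level $98.3\%$. This raises two questions: whether coverage can be guaranteed, and whether such a correction is needed at all when one specification fits far better than the rest.

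\subsection{Problem Formulation}

The treatments $X_1,\ldots,X_N\in\{0,1\}$ are independent, with known probabilities. The outcomes are $Y_i=f_i(X)$ for unknown functions $f=(f_1,\ldots,f_N)$, which we call the model. The target is
\[ \bar\theta=\frac1N\sum_{i=1}^N\theta_i,\qquad \theta_i=f_i(1,\ldots,1).\]

\begin{assumption}\label{as:mono}
For every unit $i$ and assignment $x$, we have $0\le\theta_i\le f_i(x)$.
\end{assumption}

All models below satisfy Assumption \ref{as:mono}. Let $\alpha\in(0,1/2]$, and let $z$ be the $1-\alpha$ quantile of the standard normal. A bound $U(X,Y)$ is \emph{valid} if $\PP(\bar\theta\le U)\ge1-\alpha$ under every such model.

\paragraph{Network/Spatial Information} An exposure mapping consists of neighborhoods $\eta_i\ni i$ and indicators $Z_i=h_i(\{X_j:j\in\eta_i\})$. Write $\pi_i=\PP(Z_i=1)$ and $P_{ij}=\PP(Z_i=Z_j=1)$. We require $P_{ij}>0$. This is automatic if full treatment has positive probability and exposes every unit. The mapping is \emph{correct} if $Y_i=\theta_i$ whenever $Z_i=1$. Correctness is used only to study width, never coverage.

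\paragraph{The Earlier Bound} Suppose that $\pi_i=p$ for all $i$. Let $L=\sum_iZ_i$, and let $\hat\theta_Y$ be the mean outcome of the exposed units. \citet{choi18} uses $\obs=\hat\theta_Y+z\sqrt{\tilde\sigma_Y}/L$, where
\[ \tilde\sigma_Y=\frac{Np(1-p)}{L}\sum_iZ_i(Y_i-\hat\theta_Y)^2+\sum_{i,j}\frac{(\mathcal E_{ij})_+}{P_{ij}}Y_iY_jZ_iZ_j.\]
Here $x_+=\max(x,0)$, and $\mathcal E$ is the matrix of off-diagonal covariances of $Z$, centered by rows and columns. His Theorems 1 and 2 show that $\obs$ dominates an asymptotically valid bound on the event
\begin{equation}\label{eq:side}
\sqrt{\tilde\sigma_Y}\ge 2z\hat\theta_Y\,Np(1-p)/L.
\end{equation}
They assume what we call the \emph{standard conditions}: $p$ is fixed, the $P_{ij}$ are bounded below, $\theta$ is bounded, each neighborhood meets a bounded number of others, and $\Var\sum_i(\bar\theta-\theta_i)Z_i$ is at least a constant times $N$.

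\section{Methodology}\label{sec:method}

We proceed in four steps.
\begin{enumerate}
\item Section \ref{sec:ideal} defines a benchmark that depends on the unknown $\theta$.
\item Section \ref{sec:ineq} gives a finite-sample substitute for the central limit theorem.
\item Section \ref{sec:obs} replaces $\theta$ by $Y$ and states the main result.
\item Section \ref{sec:disc} compares it with the earlier bound and with a lower bound.
\end{enumerate}

\subsection{Idealized Confidence Bound}\label{sec:ideal}

Let $W_i=Z_i/\pi_i$ and $\hat N=\sum_iW_i$. For a vector $y$, let $\hat\theta_y=\sum_iW_iy_i/\hat N$ be the H\'ajek mean, and write $\hat\theta$ when $y=\theta$. For $a\in\mathbb R^N$ put $T(a)=\sum_ia_i(W_i-1)$. If $a=\bar\theta\one-\theta$, then $T(a)=\hat N(\bar\theta-\hat\theta)$. With $\sigma^2$ denoting the variance of this statistic, our benchmark is
\[ \ora=\hat\theta+z\sigma/\hat N.\]
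Under the standard conditions it agrees with the idealized bound of \citet{choi18} up to $o_P(N^{-1/2})$, by his Theorem 1.

Write $i\sim j$ if $\eta_i\cap\eta_j\neq\emptyset$. Sums over $i\sim j$ run over ordered pairs and include $i=j$. Let $e_{ij}=P_{ij}/(\pi_i\pi_j)$ and $\omega_{ij}=1-1/e_{ij}$, and define the design constants
\[ d_i=\sum_{j:j\sim i}\max(1,e_{ij}),\qquad H=\max_i\sum_{j:j\sim i}\frac{\max(1,|\omega_{ij}|)}{\pi_j}.\]
Since $e_{ij}\le1/\pi_j$, we have $d_i\le H$. For nonnegatively correlated exposures, $H$ is simply $\max_i\sum_{j:j\sim i}1/\pi_j$. Finally, let
\[ V(a)=\sum_{i\sim j}\omega_{ij}a_ia_jW_iW_j,\qquad S(a)=\sum_id_ia_i^2W_i.\]
For fixed $a$, $V(a)$ is the usual unbiased estimate of $\Var T(a)=\sum_{i\sim j}a_ia_j(e_{ij}-1)$.

\subsection{Finite-Sample Coverage}\label{sec:ineq}

Let $\ell=2\log(4/\alpha)$. The following inequality has the normal quantile times the estimated standard deviation as its leading term.

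\begin{theorem}\label{th:ineq}
Let $a\in[-B,B]^N$ be fixed, and put $\kappa=BH$. Then
\[ \PP\Big(T(a)>\big[z^3V(a)_+^{3/2}+64\ell^2\kappa S(a)+(16\ell\kappa)^3\big]^{1/3}\Big)\le\alpha.\]
\end{theorem}

\subsection{Upper Bounding $\bar\theta$ Using Observations $Y$}\label{sec:obs}

We would like to apply Theorem \ref{th:ineq} to $a=\bar\theta\one-\theta$, but we observe only $a'=\hat\theta_Y\one-Y$. Two facts bridge the gap. First, $\max_iY_i$, taken over exposed and unexposed units alike, bounds every $\theta_i$. Second, coverage can fail only if $\hat\theta_Y<\bar\theta$. In that case $a\ge a'$ coordinatewise, and since $\sum_iW_ia_i'=0$,
\begin{equation}\label{eq:transfer}
\sum_iW_i|a_i-a_i'|=T(a).
\end{equation}
So whenever coverage is at risk, interference has moved the exposed residuals, in total, by no more than the sampling error.

Accordingly, let $B=\max_iY_i$, $\kappa=BH$, $V_Y=V(a')$ and $S_Y=S(a')$, and define
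\begin{equation}\label{eq:fin}
\fin=\hat\theta_Y+\frac{\big[z^3(V_Y)_+^{3/2}+64\ell^2\kappa S_Y\big]^{1/3}+20\ell\kappa}{\hat N}.
\end{equation}
If $\hat N=0$, set $\fin=B$.

\begin{theorem}\label{th:main}
For every $N$, every exposure mapping, and every model satisfying Assumption \ref{as:mono},
\[ \PP\big(\bar\theta\le\fin\big)\ge1-\alpha.\]
\end{theorem}

The guarantee costs nothing to first order. Let $\Wald(y)=\hat\theta_y+z\sqrt{V(\hat\theta_y\one-y)_+}/\hat N$ be the uncorrected normal bound computed from $y$.

\begin{theorem}\label{th:width}
\begin{enumerate}
\item Whenever $z>0$ and $V_Y>0$,
\[ 0\le\fin-\Wald(Y)\le\frac{\ell\kappa}{\hat N}\Big(20+\frac{64\ell}{3z^2}\cdot\frac{S_Y}{V_Y}\Big).\]
\item Consider a sequence of experiments with correct mappings, with $\max_iY_i\le B_N$ for deterministic $B_N$, and with $\alpha$ bounded away from $1/2$ (it may tend to zero). If
\[ \epsilon_N:=\frac{\sqrt\ell\,B_NH}{\sigma^3}\sum_id_i(\theta_i-\bar\theta)^2\to0,\]
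then $\fin=\hat\theta+(1+O_P(\epsilon_N))\,z\sigma/\hat N$.
\end{enumerate}
\end{theorem}

Fix $\alpha<1/2$. Under the standard conditions $\epsilon_N=O(B_N/\sqrt N)$. So for a correct mapping and bounded outcomes,
\[ \fin=\ora+O_P(1/N),\]
and the two margins agree to first order as long as $B_N=o(\sqrt N)$. Neighborhoods may also grow, and exposure probabilities may vanish. With bounded outcomes, $\epsilon_N\to0$ if $\sigma^2\gtrsim N$ and $H=o(N^{1/4})$, or if $\sigma^2\gtrsim NH$ and $H=o(N)$.

\subsection{Discussion}\label{sec:disc}

\paragraph{Comparison with $\obs$} Divide the units into pairs, and call a unit exposed when its whole pair is treated. Suppose that this mapping is correct and that outcomes are bounded. Let $\theta$ be constant on pairs, with fixed mean $\bar\theta$ and variance $s^2>0$. Then $\mathcal E_{ij}=p(1-p)(1\{i,j\text{ are partners}\}-1/N)$. Hence $\tilde\sigma_Y=Np(1-p)(2s^2+\bar\theta^2+o_P(1))$, while $p^2\sigma^2=2Np(1-p)s^2$. By Theorem \ref{th:width}, for fixed $\alpha<1/2$,
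\[ \frac{\obs-\hat\theta}{\fin-\hat\theta}\to\sqrt{1+\frac{\bar\theta^2}{2s^2}}\quad\text{in probability}.\]
This limit can be arbitrarily large.

\paragraph{Necessity of the correction} The term of order $\ell\kappa/N$ in \eqref{eq:fin} cannot be removed in general.

\begin{proposition}\label{pr:lower}
Divide the units into $n$ equal groups, which serve as the neighborhoods. Call a unit exposed when its whole group is treated, an event of probability $p\le1/4$. Let $Y_i=B(1-Z_i)$ with $B>0$, so that $\theta=0$. Then for every valid $U$ and integer $1\le k\le n/4$,
\[ \PP(U<Bk/n)\le\alpha e^{6kp}+e^{-np/3}.\]
\end{proposition}

Here $H=N/(np)$. If $k=\lfloor\log(1/\alpha)/(12p)\rfloor$ is in the allowed range, then every valid bound is at least $\kappa\log(1/\alpha)/(24N)$, outside an event of probability $\sqrt\alpha+e^{-np/3}$. In this example $\ora=0$ and $\fin\le20\ell\kappa/\hat N$.

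\paragraph{Moderate sample sizes} The constants in \eqref{eq:fin} were chosen to keep the proof short, and they are large. With singleton neighborhoods, $p=1/2$, balanced binary outcomes and $\alpha=0.05$, the normal term dominates only when $N$ exceeds about $10^8$. For smaller studies one may prefer an asymptotic guarantee. The next result gives a counterpart of \eqref{eq:side} for unequal probabilities, without inflating the variance estimate.

\begin{proposition}\label{pr:wald}
If $\hat N>0$ and $V_Y\ge4z^2\kappa^2$, then $y=Y$ maximizes $\Wald(y)$ over $0\le y\le Y$. Moreover, $\PP(\bar\theta\le\Wald(\theta))\ge1-\alpha-o(1)$ if $\alpha<1/2$ is fixed and $\epsilon_N\to0$ with $B_N=\max_i\theta_i$.
\end{proposition}

\section{What does it cost to choose the mapping from the data?}\label{sec:many}

\subsection{Revealing Models}

Now let $K$ mappings $Z^1,\ldots,Z^K$ be specified in advance, each exposing every unit under full treatment. An index $k$ marks quantities computed from the $k$th mapping. Throughout this section $\alpha<1/2$ is fixed.

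Given $\theta$ and a number $B_*>\max_i\theta_i$, define the $k$th \emph{revealing model} by
\[ f_i^k(x)=\begin{cases}\theta_i&\text{if }Z_i^k(x)=1,\\ B_*&\text{otherwise.}\end{cases}\]
Under $f^k$ the $k$th mapping is correct, and the vector $Z^k$ can be read off the outcomes. Selection could hardly be easier. Nevertheless, a valid bound must cover under all $K$ models at once.

\begin{lemma}\label{le:splice}
If $U$ is valid, then $\PP\big(\bar\theta\le\min_kU(X,f^k(X))\big)\ge1-\alpha$.
\end{lemma}

The reason is that interference can imitate whichever model is most misleading at the realized assignment. In post-selection inference, simultaneous coverage protects against an arbitrary choice by the analyst \citep{berk}. Here it is forced by the outcome model, whatever the analyst does. In particular, sample splitting cannot avoid it.

\subsection{A Fixed Family of Mappings}

\begin{assumption}\label{as:design}
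As $N\to\infty$, $K$ is fixed, the $P^k_{ij}$ are bounded away from zero, and within each mapping every neighborhood meets a bounded number of others.
\end{assumption}

Let $\Sigma_N$ be the covariance matrix of $(T_1(a),\ldots,T_K(a))/\sqrt N$ at $a=\bar\theta\one-\theta$. We cannot know which mapping is trustworthy, so we estimate the whole matrix separately from the units exposed under each one:
\[ \hat\Sigma^k(a)_{lm}=\frac1N\sum_{i,j}a_ia_j\Cov(W_i^l,W_j^m)\frac{Z_i^kZ_j^k}{P^k_{ij}}.\]
Fix target margins $c\in(0,\infty)^K$. For positive semidefinite $\Sigma$, let $t(\Sigma)$ be the $1-\alpha$ quantile of $\max_kG_k/c_k$, where $G\sim\mathcal N(0,\Sigma)$. Extend $t$ to symmetric matrices by first setting negative eigenvalues to zero. Following the max-statistic principle \citep{westfall}, define
\[ \fam(\varepsilon)=\min_k\Big\{\hat\theta_Y^k+\frac{\sqrt N}{\hat N_k}\Big[c_k\,t\big(\hat\Sigma^k(\hat\theta_Y^k\one-Y)\big)+\varepsilon B\Big]\Big\}.\]
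As before $B=\max_iY_i$, and the $k$th term is $B$ if $\hat N_k=0$.

\begin{theorem}\label{th:fixed}
Let Assumption \ref{as:design} hold.
\begin{enumerate}
\item There is a sequence $\varepsilon_N\to0$, depending only on the designs, the mappings, $c$ and $\alpha$, such that $\fam(\varepsilon_N)$ is valid for every $N$.
\item Let $\max_i\theta_i<B_*$ for a constant $B_*$, let $\Sigma_N\to\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. There exist valid bounds $U_N$ that satisfy, for each $k$,
\begin{equation}\label{eq:attain}
U_N\le\hat\theta^k+\frac{c_k+o_P(1)}{\sqrt N}
\end{equation}
under the revealing model $f^k$, if and only if
\begin{equation}\label{eq:frontier}
\PP(G_1\le c_1,\ldots,G_K\le c_K)\ge1-\alpha.
\end{equation}
In that case $\fam(\varepsilon_N)$ satisfies \eqref{eq:attain} under every uniformly bounded sequence of models with counterfactual $\theta$ for which mapping $k$ is correct.
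\end{enumerate}
\end{theorem}

For example, if every $\Sigma_{kk}$ is positive, the single-mapping margins $c_k=z\sqrt{\Sigma_{kk}}$ can all be kept only when the $G_k$ are perfectly correlated.

\subsection{Growing Families of Mappings}

Because Theorem \ref{th:main} holds at every level, the Bonferroni bound
\[ \scan=\min_k\ \fin_k\text{ computed at level }\alpha/K\]
is valid for all $K$ and $N$. Suppose that some mapping $k$ is correct and satisfies the standard conditions, and that outcomes are bounded. If $K\to\infty$ and $\log K=o(N)$, Theorem \ref{th:width} shows that $\scan$ exceeds $\bar\theta$ by at most $(1+o_P(1))\sqrt{2\log K}\,\sigma_k/N$. In the worst case over families, this is optimal including the constant.

For a permutation $\tau$ of the units, the \emph{partner mapping} has $\eta_i=\{i,\tau(i)\}$ and $Z_i=X_{\tau(i)}$.

\begin{theorem}\label{th:growing}
Let the treatments be $\operatorname{Bernoulli}(1/2)$, and let $K\to\infty$ with $\log K=o(N)$.
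\begin{enumerate}
\item For any $K$ partner mappings, one of which is correct, with $\theta$ binary and $Y_i\le2$,
\[ \scan-\bar\theta\le(1+o_P(1))\sqrt{\frac{\log K}{2N}}.\]
\item For each $\varepsilon\in(0,1)$ there are lists of $K$ partner mappings with the following property. For any valid bounds $U_N$, there are binary $\theta$ and indices $k$ such that, under the revealing model $f^k$ with $B_*=2$,
\[ \PP\Big(U_N-\bar\theta\ge(1-\varepsilon)\sqrt{\frac{\log K}{2N}}\Big)\ge1-\alpha-o(1).\]
\end{enumerate}
\end{theorem}

\subsection{Discussion}

These results concern the statistical cost of scanning. Both procedures enumerate the family, and the sequence $\varepsilon_N$ in Theorem \ref{th:fixed} is not explicit. The lower bounds use the full generality of Assumption \ref{as:mono}. We do not know whether they persist if each $f_i$ must also be monotone in every coordinate.

\appendix
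\section*{Supplemental Materials}

\section{Proof of Theorem \ref{th:ineq}}

We use the local form of Stein's method \citep{bkr,chenshao}, and treat the estimated variance as a perturbation of the sum, as in \citet{chenshao07}. Exponential moments are bounded through differential inequalities, as in \citet{chatterjee}. To reach the level $\alpha$ with no additive error, we construct a test function that absorbs its own Taylor remainder.

We may assume $B>0$. Write $T=T(a)$, $V=V(a)$, $\sigma^2=\Var T$, and
\[ \zeta=\sqrt\ell,\qquad\bar S=S(a)+64\ell\kappa^2,\qquad\Lambda=\E\bar S,\qquad q=\big(z^3V_+^{3/2}+64\ell^2\kappa\bar S\big)^{1/3}.\]
We must show that $\PP(T>q)\le\alpha$. Since $\alpha\le\frac12e^{-z^2/2}$, we have $\ell\ge z^2+4$, so $\zeta\ge\max(z,2)$. From $|e_{ij}-1|\le\max(1,e_{ij})$ and $2|a_ia_j|\le a_i^2+a_j^2$,
\begin{equation}\label{eq:Lambda}
\sigma^2\le\sum_{i\sim j}|a_ia_j|\max(1,e_{ij})\le\E S(a)\le\Lambda,\qquad\zeta\kappa\le\sqrt\Lambda/8.
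\end{equation}

Call a function $F$ on the box $\prod_j[0,1/\pi_j]$ \emph{$\beta$-Lipschitz} if $|F(w)-F(w')|\le\beta\sum_j|a_j||w_j-w_j'|$. Differentiation shows that $T$, $V$ and $\bar S$, as functions of $W$, have Lipschitz constants $1$, $2\kappa$ and $\kappa$.

Let $\F_{ij}$ be generated by the $W_k$ with $k\not\sim i$ and $k\not\sim j$. It is independent of $(W_i,W_j)$. The \emph{local range} of $F$ is the set of values it takes when these $W_k$ are held fixed and the other coordinates vary over the box. For $\beta$-Lipschitz $F$, this is an $\F_{ij}$-measurable interval of length at most $2\beta\kappa$.

Define
\begin{align*}
Q&=z^3\sigma^3+\tfrac32z^3\sigma(V-\sigma^2)+64\ell^2\kappa\bar S,& u&=3z^3\sigma+64\ell^2\kappa,\\
q_0&=\big(z^3\sigma^3+36\ell^2\kappa\Lambda\big)^{1/3},& b&=2u\kappa^2,\qquad\lambda_0=\frac{\zeta}{u\kappa\sqrt\Lambda}.
\end{align*}
By convexity of $v\mapsto v_+^{3/2}$, we have $q^3\ge Q$. The function $Q$ is $u\kappa$-Lipschitz, so its local ranges have length at most $b$. By \eqref{eq:Lambda}, $\lambda_0b\le1/4$.

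The following three lemmas are proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{le:stein}
Let $\Delta$ be $\beta$-Lipschitz, and suppose that for each $i\sim j$ its local range is $\{0\}$ with probability at least $1-\delta$. Put $\tilde T=T+\Delta$, and let $r\ge2(1+\beta)\kappa$. If $g$ is $C^1$ and piecewise $C^2$, then
\[ \E[Tg(\tilde T)]\le\sigma^2\E g'(\tilde T)+r\Lambda\,\E\sup_{|s|\le r}|g''(\tilde T+s)|+2\beta\Lambda\delta\|g'\|_\infty.\]
The last term is absent if $\Delta=0$.
\end{lemma}

\begin{lemma}\label{le:Q}
We have $\PP(Q<q_0^3+b)\le\alpha/100$ and $\E(q_0^3-Q)_+\le\alpha/(100\lambda_0)$.
\end{lemma}

\begin{lemma}\label{le:g}
Let $0<\gamma\le1/(14\zeta)$. There is a $C^1$, piecewise $C^2$ function $g$ with $|g|\le3$ and $|g'|\le3$ such that, for all $x$,
\[ \mathcal Lg(x):=xg(x)-g'(x)-\gamma\sup_{|s|\le\gamma}|g''(x+s)|\ge1\{x>z+4\gamma\ell\}-\alpha(1-\gamma\zeta/4).\]
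\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ineq}]
There are two cases.
\begin{enumerate}
\item Suppose that $\sigma^3\le32\zeta\kappa\Lambda$. Let $M(\lambda)=\E e^{\lambda T}$. Lemma \ref{le:stein}, with $\Delta=0$, $r=2\kappa$ and $g(x)=e^{\lambda x}$, gives
\[ M'(\lambda)\le\big(\sigma^2\lambda+2\kappa\Lambda\lambda^2e^{2\kappa\lambda}\big)M(\lambda),\qquad\lambda\ge0.\]
Hence $\log M(\lambda)\le\sigma^2\lambda^2/2+\kappa\Lambda\lambda^3$ when $0\le\kappa\lambda\le1/5$. By \eqref{eq:Lambda}, $q_0\ge13\ell\kappa$, so we may take $\lambda=\ell/q_0$. Since $(\sigma\zeta/q_0)^3\le32/36$,
\[ \log\PP(T>q_0)\le-\ell\Big[1-\frac{\sigma^2\ell}{2q_0^2}-\frac{\kappa\Lambda\ell^2}{q_0^3}\Big]\le-\ell\Big[1-\frac12\Big(\frac89\Big)^{2/3}-\frac1{36}\Big]\le-\frac\ell2.\]
By Lemma \ref{le:Q}, $\PP(T>q)\le\PP(T>q_0)+\PP(Q<q_0^3)\le\alpha/4+\alpha/100$.

\item Suppose that $\sigma^3>32\zeta\kappa\Lambda$. Rescale $a$ and $B$ so that $\sigma=1$. Then $\Lambda\ge1$ and $\zeta\kappa\Lambda<1/32$, which give $u\le3q_0^3$ and $q_0\le4\zeta/3$.

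Let $\Delta=(q_0^3-Q)_+/q_0^2$ and $\tilde T=T+\Delta$. Since $q\ge\min(q_0,q^3/q_0^2)\ge q_0-\Delta$, the event $T>q$ implies $\tilde T>q_0$. The function $\Delta$ is $\beta$-Lipschitz, where
\[ \beta=u\kappa/q_0^2\le4\zeta\kappa\le1/8.\]
Take $r=9\kappa/4$ and $\gamma=r\Lambda$. Then $r\le\gamma$, $\gamma\zeta\le9/128<1/14$, and $\beta\Lambda\le2\gamma\zeta$. Also $z+4\gamma\ell\le q_0$, because
\[ (z+9\ell\kappa\Lambda)^3\le z^3+9\ell^2\kappa\Lambda\Big(3+\frac{27}{32}+\frac{81}{1024}\Big)\le q_0^3.\]

If a local range of $\Delta$ is not $\{0\}$, then $Q<q_0^3+b$. So by Lemma \ref{le:Q} we may take $\delta=\alpha/100$ in Lemma \ref{le:stein}. Lemma \ref{le:Q} also gives $\E\Delta\le\alpha\beta\sqrt\Lambda/(100\zeta)\le\alpha\beta\Lambda/200$. With $g$ from Lemma \ref{le:g},
\[ \PP(\tilde T>q_0)-\alpha(1-\gamma\zeta/4)\le\E\mathcal Lg(\tilde T)\le3\E\Delta+6\beta\Lambda\delta\le0.15\,\alpha\gamma\zeta.\]
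Therefore $\PP(T>q)\le\alpha$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Lemmas \ref{le:stein}, \ref{le:Q}, and \ref{le:g}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{le:stein}]
Obtain $\tilde T^i$ and $\Delta^i$ by setting $W_j=0$ for all $j\sim i$. They are independent of $W_i$. Put $\Gamma_i=\int_0^1g'(\tilde T^i+s(\tilde T-\tilde T^i))\,ds$. Then
\begin{align*}
\E[Tg(\tilde T)]&=\sum_ia_i\E\big[(W_i-1)(g(\tilde T)-g(\tilde T^i))\big]\\
&=\sum_{i\sim j}a_ia_j\E[(W_i-1)W_j\Gamma_i]+\sum_ia_i\E[(W_i-1)(\Delta-\Delta^i)\Gamma_i].
\end{align*}

Fix $i\sim j$. The local range of $\tilde T$ has length at most $r$ and contains both $\tilde T$ and $\tilde T^i$. Let $m$ and $\rho$ be the midpoint and length of its image under $g'$. Both are $\F_{ij}$-measurable, and $\Gamma_i$ and $g'(\tilde T)$ lie within $\rho/2$ of $m$. By independence, $\E[(W_i-1)W_jm]=(e_{ij}-1)\E m$. Hence
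\begin{align*}
\big|\E[(W_i-1)W_j\Gamma_i]-(e_{ij}-1)\E g'(\tilde T)\big|&\le\tfrac12\big(e_{ij}+1+|e_{ij}-1|\big)\E\rho\\
&=\max(1,e_{ij})\,\E\rho.
\end{align*}
As $\rho\le r\sup_{|s|\le r}|g''(\tilde T+s)|$, summing and using \eqref{eq:Lambda} gives the first two terms.

For the remaining sum, $|\Delta-\Delta^i|\le\beta\sum_{j:j\sim i}|a_j|W_jI_{ij}$, where $I_{ij}$ indicates that the local range of $\Delta$ is not $\{0\}$. Since $I_{ij}$ is $\F_{ij}$-measurable, that sum is at most $\beta\delta\|g'\|_\infty\sum_{i\sim j}|a_ia_j|(e_{ij}+1)\le2\beta\Lambda\delta\|g'\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:Q}]
Let $J$ be $W_i$ or $W_iW_j$. If $F_0\le F\le F_0+F_1$ with $F_0,F_1$ both $\F_{ij}$-measurable, then
\begin{equation}\label{eq:cov}
|\Cov(J,F)|\le\E J\,\E F_1.
\end{equation}
Indeed, the covariance equals $\E[J(F-F_0)]-\E J\,\E[F-F_0]$, and both terms lie in $[0,\E J\,\E F_1]$.

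Up to a constant, $Q$ is a linear combination $\sum_Jc_JJ$ of such monomials, with $\sum_J|c_J|\E J\le u\Lambda$ by \eqref{eq:Lambda}. For $0\le\lambda\le\lambda_0$, apply \eqref{eq:cov} to $F=e^{\lambda(\E Q-Q)}$. Take $F_0$ to be the minimum of its local range, and $F_1=(e^{\lambda b}-1)F_0$. Since $\lambda b\le1/4$,
\[ \frac{d}{d\lambda}\log\E F=-\frac{\Cov(Q,F)}{\E F}\le u\Lambda(e^{\lambda b}-1)\le1.14\,u\Lambda b\lambda.\]
Integrating gives $\log\E e^{\lambda_0(\E Q-Q)}\le1.14\,\ell$.

By \eqref{eq:Lambda}, $u\le11\zeta^3\sqrt\Lambda$. So $\lambda_0(\E Q-q_0^3)=28\lambda_0\ell^2\kappa\Lambda\ge28\ell/11$, and
\[ \E e^{\lambda_0(q_0^3-Q)}\le e^{-1.4\ell}\le\frac\alpha4e^{-3.6}\le\frac\alpha{140}.\]
The first claim follows from Markov's inequality and $e^{\lambda_0b}\le1.4$. The second follows from $x_+\le e^x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:g}]
\emph{Step 1: two auxiliary functions.} Let
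\[ R(x)=\int_0^\infty e^{\lambda x-\lambda^2/2}\,d\lambda=\frac{\Phi(x)}{\phi(x)},\qquad F(x)=\int_0^\infty e^{\lambda x-\psi(\lambda)}\,d\lambda,\]
where $\Phi,\phi$ are the standard normal distribution function and density, $\psi(0)=0$, and $\psi'(\lambda)=\lambda+\gamma\lambda^2e^{\gamma\lambda}$. Integrating the $\lambda$-derivative of each integrand gives
\begin{equation}\label{eq:ode}
xR(x)-R'(x)=-1,\qquad xF(x)-F'(x)=-1+\gamma F''(x+\gamma).
\end{equation}
Both functions and all their derivatives are positive, increasing and log-convex. Also $R(0)=R''(0)=\sqrt{\pi/2}<1.26$ and $R'(0)=1$. Thus
\[ m:=R'(z)/R(z)=z+1/R(z)\ge0.79.\]
For $0\le x\le\zeta$, we have $R''=xR'+R\le(x+1.26)R'\le1.63\zeta R'$, and so $R'''=xR''+2R'\le2.13\ell R'$. Since $\ell\ge z^2+4$, we have $z+\gamma\le\zeta$. Therefore
\[ R'''(z+\gamma)\le2.13\,\ell e^{1.63/14}R'(z)\le2.4\,\ell R'(z).\]

Put $y=z+3\gamma\ell$. Apply Jensen's inequality under the density $e^{\lambda z-\lambda^2/2}/R(z)$ on $\lambda>0$, using $\psi(\lambda)-\lambda^2/2\le\gamma\lambda^3e^{\gamma\lambda}/3$. This gives
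\begin{equation}\label{eq:jensen}
\log\frac{F(y)}{R(z)}\ge3\gamma\ell m-\frac{\gamma R'''(z+\gamma)}{3R(z)}\ge2.2\,\gamma\ell m.
\end{equation}

\emph{Step 2: the constants.} Let $\mu=1/(2\gamma)\ge14$. Since $y\le17\zeta/14$, we have $y/\mu\le17/98$, and so
\begin{equation}\label{eq:mu}
\mu-y\ge0.826\,\mu\ge\gamma\mu^2e^{\mu\gamma}.
\end{equation}
Let $v=F'(y)/(\mu F(y))$. By \eqref{eq:ode} and \eqref{eq:jensen},
\[ v\le2\gamma\big(y+1/R(z)\big)=2\gamma(m+3\gamma\ell).\]
The first expression is at most $17/98+0.8/14<0.24$, and the second is at most $0.78\gamma\ell m$. Hence $-\log(1-v)\le1.15v\le0.9\gamma\ell m$. Define the positive constants
\[ A=\frac{R(-y)+R'(-y)/\mu}{F(y)(1-v)},\qquad c=\frac{AF'(y)+R'(-y)}{\mu}.\]
The numerator of $A$ is at most $R(-z)(1+2\gamma m)\le R(-z)e^{0.5\gamma\ell m}$. Also $R(-z)/R(z)=\alpha/(1-\alpha)$. Together with \eqref{eq:jensen}, this yields
\begin{equation}\label{eq:A}
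\frac{1-\alpha}{\alpha}A\le e^{-0.8\gamma\ell m}\le e^{-1.26\gamma\zeta}\le1-1.2\gamma\zeta.
\end{equation}
In particular, $A\le1$.

\emph{Step 3: the test function.} Let
\[ g_0(x)=\begin{cases}AF(x)-ce^{\mu(x-y)},&x\le y,\\ R(-x),&x\ge y.\end{cases}\]
The choice of $A$ and $c$ makes $g_0$ and $g_0'$ continuous at $y$. Let $h(x)=AF''(x)+c\mu^2e^{\mu(x-y)}$, which is increasing. For $x>y$,
\[ 0\le g_0''(x)\le R''(-y)\le1.26R'(-y)\le c\mu^2.\]
Thus $|g_0''(x)|\le h(\min(x,y))$ for all $x\ne y$.

For $x\le y$, \eqref{eq:ode} and \eqref{eq:mu} give
\begin{equation}\label{eq:left}
xg_0(x)-g_0'(x)+A=A\gamma F''(x+\gamma)+c(\mu-x)e^{\mu(x-y)}\ge\gamma h(x+\gamma).
\end{equation}
For $x\ge y$ the left side equals $1+A$. This is at least $\gamma h(y)$, by \eqref{eq:left} at $x=y$. Hence $\mathcal Lg_0\ge-A$ everywhere. For $x>y+\gamma$, we also have $\mathcal Lg_0(x)\ge1-\gamma R''(0)\ge1-1.26\gamma$.

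Put $C=1+A-1.26\gamma\in[0.95,2]$ and $g=g_0/C$. We have shown that
\[ \mathcal Lg(x)\ge1\{x>y+\gamma\}-A/C.\]
Here $y+\gamma\le z+4\gamma\ell$. By \eqref{eq:A}, $\alpha C-A\ge\alpha(1.2\gamma\zeta-1.26\gamma)\ge\alpha\gamma\zeta/2$, so $A/C\le\alpha(1-\gamma\zeta/4)$.

Finally, \eqref{eq:left} at $x=y$ gives $c(\mu-y)\le2$, so $c\mu\le2.5$. Hence $|g_0'|\le c\mu\le2.5$ and $|g_0|\le AF(y)=R(-y)+c\le1.5$. The bounds on $g$ and $g'$ follow.
\end{proof}

\section{Proof of Theorems \ref{th:main} and \ref{th:width} and Propositions \ref{pr:lower} and \ref{pr:wald}}

On $[-B,B]^N$, the derivatives of $V(a)$ and $S(a)$ in $a_i$ are at most $2BHW_i$ in absolute value. So for $a,a'$ in this cube,
\begin{equation}\label{eq:lip}
\max\big(|V(a)-V(a')|,\ |S(a)-S(a')|\big)\le2BH\sum_iW_i|a_i-a_i'|.
\end{equation}
In this appendix $a=\bar\theta\one-\theta$, $a'=\hat\theta_Y\one-Y$ and $T=T(a)$.

\begin{proof}[Proof of Theorem \ref{th:main}]
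Apply Theorem \ref{th:ineq} to $a$ with the deterministic bound $\max_i\theta_i$. Its threshold only increases when this bound is replaced by $B=\max_iY_i$. So, with $\nu=\ell\kappa$ and probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
T^3\le z^3V(a)_+^{3/2}+64\ell^2\kappa S(a)+4096\nu^3.
\end{equation}
We show that \eqref{eq:good} implies coverage.

Suppose instead that $\bar\theta>\fin$. Then $\hat N>0$, $\nu>0$ and $\hat\theta_Y<\bar\theta$. Let $v=z\sqrt{(V_Y)_+}$ and $q_Y=(v^3+64\ell^2\kappa S_Y)^{1/3}$. Since $\hat\theta\le\hat\theta_Y$,
\[ T\ge\hat N(\bar\theta-\hat\theta_Y)>q_Y+20\nu.\]
In particular, $v^2+2\nu T\le T^2$ and $T^3-q_Y^3\ge20\nu T^2$.

On the other hand, \eqref{eq:transfer} and \eqref{eq:lip} give $z^2V(a)_+\le v^2+2\nu T$ and $S(a)\le S_Y+2\kappa T$. By the mean value theorem, $(v^2+2\nu T)^{3/2}\le v^3+3\nu T^2$. Substituting in \eqref{eq:good} and using $\nu<T/20$,
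\[ T^3-q_Y^3\le3\nu T^2+128\nu^2T+4096\nu^3\le19.64\,\nu T^2,\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:width}]
Part 1 follows from $(v^3+x)^{1/3}\le v+x/(3v^2)$.

For part 2, let $\bar\kappa=B_NH$ and $\Lambda_0=\E S(a)\ge\sigma^2$. Then $\bar\kappa/\sigma\le\bar\kappa\sqrt{\Lambda_0}/\sigma^2\le\epsilon_N$. The local ranges of $V(a)$ have length at most $4\bar\kappa^2$. So \eqref{eq:cov} and \eqref{eq:Lambda} give $\Var V(a)\le4\bar\kappa^2\Lambda_0$, whence $V(a)=\sigma^2(1+O_P(\epsilon_N))$. In particular, $\PP(\hat N=0)\to0$.

As the mapping is correct, $a_i-a_i'=\bar\theta-\hat\theta$ on exposed units. Thus $\sum_iW_i|a_i-a_i'|=|T|=O_P(\sigma)$. By \eqref{eq:lip} and Markov's inequality, $V_Y=\sigma^2(1+O_P(\epsilon_N))$ and $S_Y=O_P(\Lambda_0)$. Since $\ell/z^2$ is bounded, part 1 gives
\[ \hat N\big(\fin-\Wald(Y)\big)=O_P(\ell\bar\kappa\Lambda_0/\sigma^2)=z\sigma\,O_P(\epsilon_N),\]
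and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
We hide a few large values, in the manner of \citet{bahadur}. For a set $A$ of $k$ groups, modify the model so that every unit in $A$ always has outcome $B$. The new model has target $Bk/n$, and gives the same data whenever no group in $A$ is exposed. By validity, under the original model,
\[ \PP(U<Bk/n,\ \text{no group in $A$ is exposed})\le\alpha.\]
Average over uniformly random $A$. If $n_1\le2np$ groups are exposed, $A$ avoids them with probability
\[ \prod_{j=0}^{n_1-1}\Big(1-\frac{k}{n-j}\Big)\ge(1-2k/n)^{2np}\ge4^{-4kp}\ge e^{-6kp}.\]
By Chernoff's bound, $\PP(n_1>2np)\le e^{-np/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:wald}]
For $0\le y\le Y$, let $s=\sum_iW_i(Y_i-y_i)=\hat N(\hat\theta_Y-\hat\theta_y)$. The residual vectors of $y$ and $Y$ differ by at most $2s$ in the weighted norm of \eqref{eq:lip}. Hence
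\[ z^2V(\hat\theta_y\one-y)\le z^2V_Y+4z^2\kappa s\le\big(z\sqrt{V_Y}+s\big)^2,\]
which gives $\Wald(y)\le\Wald(Y)$.

For the second claim, apply Theorems \ref{th:main} and \ref{th:width} to the model $f\equiv\theta$ at a level $\alpha'\in(\alpha,1/2)$. With probability tending to one, the resulting $\fin$ is below $\Wald(\theta)$ at level $\alpha$. Now let $\alpha'\downarrow\alpha$.
\end{proof}

\section{Proof of Lemma \ref{le:splice} and Theorems \ref{th:fixed} and \ref{th:growing}}

\begin{proof}[Proof of Lemma \ref{le:splice}]
For each assignment $x$, let $k(x)$ minimize $U(x,f^k(x))$, and define $f(x)=f^{k(x)}(x)$. Then $f(1,\ldots,1)=\theta$ and $f(x)\ge\theta$ for all $x$. So $f$ satisfies Assumption \ref{as:mono}, and validity under $f$ is the claim.
\end{proof}

We use the following case of \citet[Theorem 2.7]{chenshao}. Let $\xi_1,\ldots,\xi_N$ be centered, with a dependency graph of degree at most $D$, where $D\ge1$. If $\Var\sum_i\xi_i=1$ and $\E|\xi_i|^3\le C^3$, then $\sup_x|\PP(\sum_i\xi_i\le x)-\Phi(x)|\le75D^{10}NC^3$.

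\begin{proof}[Proof of Theorem \ref{th:fixed}]
We first record three facts. Matrix norms are entrywise maxima, and $C$ denotes constants not depending on $N$ or the model.

\emph{(a) Limits.} Since $i\in\eta_i^k$, Assumption \ref{as:design} bounds both the size of each neighborhood and the number of neighborhoods containing a given unit. So the sets $\bigcup_k\eta_i^k$ also have bounded overlap. Let $\theta$ be bounded, $a=\bar\theta\one-\theta$, $T_k=T_k(a)$, and $\Sigma_N\to\Sigma$. The cited theorem and the Cram\'er--Wold device give $(T_k/\sqrt N)_k\Rightarrow G$; directions with zero limiting variance are handled by Chebyshev's inequality. Each $\hat N_k/N$ and each entry of $\hat\Sigma^k(a)$ has variance $O(1/N)$. Hence $\hat N_k/N\to1$ and $\hat\Sigma^k(a)\to\Sigma$ in probability.

\emph{(b) Perturbation.} For $a,a'\in[-B,B]^N$, we have $\|\hat\Sigma^k(a)\|\le CB^2$. As in \eqref{eq:lip},
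\[ \|\hat\Sigma^k(a)-\hat\Sigma^k(a')\|\le\frac{CB}{N}\sum_iW_i^k|a_i-a_i'|.\]

\emph{(c) The quantile.} The support of $\max_kG_k/c_k$ is the closure of a continuous image of a linear subspace, and so is an interval or a point. Therefore
\begin{equation}\label{eq:strict}
\PP\big(\max_kG_k/c_k\ge t(\Sigma)+s\big)<\alpha\qquad\text{for all }s>0.
\end{equation}
The quantile is thus unique, so $t$ is continuous. Also $t\ge0$, and $t(s^2\Sigma)=s\,t(\Sigma)$ for $s\ge0$.

\emph{Part 1.} Fix $\varepsilon>0$. We claim that $\fam(\varepsilon)$ is valid for all large $N$. If not, there is a subsequence of models with noncoverage above $\alpha$. These have $\theta\ne0$. By homogeneity we may take $\max_i\theta_i=1$, so that the random variable $B$ is at least $1$. Pass to a further subsequence with $\Sigma_N\to\Sigma$.

Suppose that the $k$th term of $\fam(\varepsilon)$ is below $\bar\theta$. Then $\hat\theta_Y^k<\bar\theta$. With $a'=\hat\theta_Y^k\one-Y$, we also have
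\[ T_k/\sqrt N>c_k\,t(\hat\Sigma^k(a'))+\varepsilon B.\]
On this event, \eqref{eq:transfer}, (a) and (b) give
\[ B^{-2}\|\hat\Sigma^k(a')-\Sigma\|\le C|T_k|/N+\|\hat\Sigma^k(a)-\Sigma\|=o_P(1).\]
The matrices $B^{-2}\hat\Sigma^k(a')$ and $B^{-2}\Sigma$ lie in a fixed compact set, on which $t$ is uniformly continuous. So $|t(\hat\Sigma^k(a'))-t(\Sigma)|\le B\,o_P(1)$. Outside an event of vanishing probability, noncoverage therefore implies $T_k/\sqrt N\ge c_kt(\Sigma)+\varepsilon/2$ for some $k$. By (a) and \eqref{eq:strict}, the upper limit of the probability of this event is less than $\alpha$. This contradiction proves the claim.

For any $N$, a large enough $\varepsilon$ makes $\fam(\varepsilon)\ge B\ge\bar\theta$ surely. Validity is preserved when $\varepsilon$ increases. We can thus take $\varepsilon_N$ to be $1/N$ plus the infimum of the positive $\varepsilon$ giving a valid bound.

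\emph{Part 2, sufficiency.} Condition \eqref{eq:frontier} says that $t(\Sigma)\le1$. If mapping $k$ is correct, then $\sum_iW_i^k|a_i-a_i'|=|T_k|$. For bounded outcomes, (a) and (b) give $\hat\Sigma^k(a')\to\Sigma$ in probability. So the $k$th term of $\fam(\varepsilon_N)$ is $\hat\theta^k+(c_kt(\Sigma)+o_P(1))/\sqrt N$, which proves \eqref{eq:attain}.

\emph{Part 2, necessity.} Let $s>0$. By Lemma \ref{le:splice} and \eqref{eq:attain},
\[ \PP\big(\sqrt N(\bar\theta-\hat\theta^k)\le c_k+s\text{ for all }k\big)\ge1-\alpha-o(1).\]
By (a), the vector $(\sqrt N(\bar\theta-\hat\theta^k))_k$ converges in law to $G$. The set in question is closed, so $\PP(G_k\le c_k+s\text{ for all }k)\ge1-\alpha$. Let $s\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growing}]
\emph{Part 1.} For a partner mapping the $W_i$ are independent, $H\le6$ and $d_i\le4$. If it is correct and $\theta$ is binary, then $V_Y\le\hat N/4$ and $S_Y\le\hat N$. Also $\kappa\le12$, $\hat N=N(1+o_P(1))$, and $\hat\theta-\bar\theta=O_P(N^{-1/2})$. At level $\alpha/K$, we have $z^2\sim\ell\sim2\log K=o(N)$. Substitution in \eqref{eq:fin} gives the claim.

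\emph{Part 2.} Put $\delta=(1-\varepsilon/2)\sqrt{2\log K/N}$, so that $\delta\to0$ and $N\delta^2\to\infty$. Under $\PP_0$, let $X$ and $y$ be independent and uniform on $\{0,1\}^N$. Write $s_i=2X_i-1$ and $r_i=1-2y_i$. For a permutation $\tau$, let $\PP_\tau$ have density
\[ L_\tau=\prod_i\big(1+\delta r_is_{\tau(i)}\big)\]
with respect to $\PP_0$. Under $\PP_\tau$, $X$ is uniform. Given $X$, the $y_i$ are independent with means $(1-\delta s_{\tau(i)})/2$.

We first find permutations such that
\begin{equation}\label{eq:cover}
\E_0\Big|\frac1K\sum_kL_{\tau_k}-1\Big|\to0,
\end{equation}
by the soft-covering argument \citep{han}. Draw $\tau_1,\ldots,\tau_K$ independently and uniformly, and let $\bar L$ be the average of $L_\tau$ over all permutations. Expanding the product,
\[ \bar L=\sum_{j=0}^N\delta^j\binom Nj^{-1}\sum_{|A|=|A'|=j}\ \prod_{i\in A}r_i\prod_{i\in A'}s_i.\]
The monomials are orthonormal under $\PP_0$, so $\E_0(\bar L-1)^2=\sum_{j=1}^N\delta^{2j}\to0$.

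Let $M=K^{1-\varepsilon/2}$. Under $\PP_\tau$, $\log L_\tau$ is a sum of i.i.d.\ terms whose law does not depend on $\tau$. Its mean is $((1-\varepsilon/2)^2+o(1))\log K$, and its variance is $O(\log K)$. Hence $\PP_\tau(L_\tau>M)\to0$. Given $(X,y)$, the variables $L_{\tau_k}1\{L_{\tau_k}\le M\}$ are i.i.d., and their unconditional second moment is at most $M$. So the expectation of the left side of \eqref{eq:cover} is at most
\[ \sqrt{M/K}+2\PP_\tau(L_\tau>M)+\E_0|\bar L-1|\to0.\]
Fix permutations that satisfy \eqref{eq:cover}.

Now let $U=U_N$ be valid. Let $y^k$ equal $y$ on the units exposed under mapping $k$, and equal $2$ elsewhere. Choose $\rho_N$ with $\sqrt N\rho_N\to\infty$ and $\rho_N/\delta\to0$. Apply Lemma \ref{le:splice} with $\theta=y$ and average over $y$. This gives
\[ \PP_0\big(\min_kU(X,y^k)\ge\tfrac12-\rho_N\big)\ge1-\alpha-o(1).\]
By \eqref{eq:cover}, the same holds under some $\PP_{\tau_k}$. For this $k$,
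\[ \PP_{\tau_k}\big(U(X,y^k)\ge\tfrac12-\rho_N\big)\ge1-\alpha-o(1).\]

Under $\PP_{\tau_k}$, the pair $(X,y^k)$ has the law of $(X,f^k(X))$ when the $\theta_i$ are i.i.d.\ $\operatorname{Bernoulli}((1-\delta)/2)$ and independent of $X$. For such $\theta$, $\bar\theta\le(1-\delta)/2+\rho_N$ with probability tending to one. Thus, with probability at least $1-\alpha-o(1)$,
\[ U-\bar\theta\ge\frac\delta2-2\rho_N\ge(1-\varepsilon)\sqrt{\frac{\log K}{2N}}.\]
This probability is an average over $\theta$, so the same bound holds for some fixed binary $\theta$.
\end{proof}

\end{document}
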